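# Hiding in the Crowd: A Square-Root Reduction from Node Privacy to Edge Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Node differential privacy protects the people in a network, while edge differential privacy protects only their individual ties. Known general reductions from the first to the second lose a factor of the maximum degree $d$ in the privacy parameter. We show that on random networks the loss is about $\sqrt d$.

We transform any edge-private algorithm into one that is node-private on all graphs. On a graph from a stochastic block model, a smooth graphon or a planar geometric model, the new algorithm has almost the same output distribution as the old one run on a large random subgraph. The transformation does not know the model. It needs only that each vertex has about $\epsilon^{-2}\log n$ others with similar connection probabilities.

The loss is optimal up to a factor $\sqrt{\log n}$, and with fewer than about $\epsilon^{-2}$ similar vertices it is linear in $d$. The Erdős–Rényi rate of Borgs, Chayes, Smith and Zadik is the special case of the noisy edge count. Under $(\epsilon,\delta)$-privacy, the reduction also improves the privacy term of their graphon bound by a factor $\sqrt{d/\log n}$.

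## 1 Introduction

A curator who publishes an analysis of a social network has to decide what to protect. *Edge* privacy hides any one relationship, and accurate edge-private algorithms are known for cuts, spectra, degree sequences, subgraph counts and model fitting. *Node* privacy hides everything about one person. It is usually the guarantee one wants, but its algorithms have mostly been built one statistic at a time.

If degrees are at most $d$, a person accounts for at most $d$ edges. One therefore expects $\epsilon$-node privacy to cost as much as $(\epsilon/d)$-edge privacy. Borgs, Chayes, Smith and Zadik [BCSZ18] found an exception. For the parameter of $G(n,p)$, the node-private error is that of an edge-private algorithm with budget about $\epsilon/\sqrt d$. They also proved that this improved rate is impossible once the model has two blocks, which suggests that the gain belongs to homogeneous graphs.

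We show that the gain is general. It holds for every edge-private algorithm, and for models with up to $n/\operatorname{polylog}n$ blocks.

**Random Network Models.** A *kernel* is a measurable symmetric function $Q:[0,1]^2\to[0,1]$. The graph $G_n(Q)$ has independent uniform labels $x_1,\dots,x_n$ and, given these, independent edges with probabilities $Q(x_i,x_j)$. The kernel may depend on $n$, as in the sparse graphon model $Q=\rho W$. Step functions give stochastic block models. We also allow independent edges with a fixed probability matrix.

**Node-Private Estimation.** Private graphon estimation began with [BCS15]. The bound of [BCSZ18] for $k$ blocks has the optimal nonprivate terms of [KTV17] and a privacy term $k^2\log n/(n\epsilon)$. Chen et al. [CDd+24] obtained the same privacy term in polynomial time for constant $k$, and showed that pure privacy requires $n=\Omega(k^2/\epsilon)$. The Erdős–Rényi estimator was made efficient in [SU19, CDHS24]. Each of these algorithms is designed for its own task.

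**General Reductions.** Reductions that apply to all tasks project onto graphs of bounded degree [BBDS13, KNRS13]. The projections of [JSW24, N2E25] turn an edge-private algorithm into a node-private one, with a loss at least the degree bound.

The closest earlier work concerns tabular data. Ghazi et al. [GKK+23] convert item-level privacy to user-level privacy with a square-root loss, provided that *all users draw their items independently from the same distribution*. Their item-level budget scales as $\epsilon^2$. Networks violate their hypothesis in an essential way. Edges belong to two people, and people differ. Already with two blocks, replacing a vertex by a fresh one can move the edge count by order $d$ with constant probability.

### 1.1 Contributions

**A Square-Root Reduction.** Call a model $(d,R,m)$-*crowded* if expected degrees are at most $d$, and the vertices fall into classes of size at least $m$ within which rows of edge probabilities are at $\ell_1$ distance at most $R$. The classes need not be known, separated or recoverable.

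**Theorem 1 (Informal).** *Every $\epsilon_0$-edge-private algorithm $\mathcal A$ has an $(\epsilon,\delta)$-node-private version $\mathcal B$ with the following property. On any $(d,R,m)$-crowded model with*
$$\epsilon\gtrsim \epsilon_0\big(\sqrt{d\log n}+\log n+R\big)\qquad\text{and}\qquad m\gtrsim \epsilon^{-2}\log(n/\delta),$$
*the output of $\mathcal B$ is close in total variation to that of $\mathcal A$ on a random half of the graph.*

Any constant fraction below one can replace the half. Privacy is pure when $m$ is large enough compared with the length of the output.

**Lower Bounds.** Both terms of the loss are needed, and so is the crowd.

**Theorem 2 (Informal).** *For $\epsilon^{-2}\log n\lesssim m\le n^{1/4}$, the least possible loss $\epsilon/\epsilon_0$ is of order between $\sqrt d+R$ and $\sqrt{d\log n}+R$. For $m\lesssim\epsilon^{-2}$ it is of order $d$, even when $R=0$.*

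This reconciles the two findings of [BCSZ18]. Their two-block lower bound $1/(n\epsilon)^2$ exceeds the sampling variance $1/n$ exactly when $n<\epsilon^{-2}$, that is, when the blocks are too small to hide a vertex.

**Estimation and Synthetic Networks.** Section 4 applies the reduction to three standard edge-private algorithms. The noisy edge count gives the Erdős–Rényi theorem of [BCSZ18], with the same logarithms. Private least squares gives consistent estimation of dense block models with nearly $n^{3/4}$ blocks, where the earlier bounds stop at $n^{1/2}$. Private cut release gives a node-private synthetic network that approximates every cut of the input after relabeling.

**A Local Extension Result.** The extension lemma of [BCSZ18] requires privacy between all pairs of typical inputs, at every output. We prove a version that compares a graph only with its own induced subgraphs, and only at most outputs (Proposition 5.1). This is why one algorithm can serve all models.

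Several ideas come from earlier work.

- Combining stability under resampling [CLN+16] with a test of stability under deletion is the plan of [GKK+23].
- That subsampling protects a member of a crowd is known for tabular data [GHLP12, LQS12]. There the mechanism treats members of a crowd alike. Here the crowds are latent, and two members typically differ in order $d$ edges.
- Our extension applies, at each output separately, a monotonization like the one [LRSS25] use for real-valued functions. It then uses a propose-test-release step [DL09] similar to that of [BGS+21].

**Limitations.** Like the algorithms of [BCSZ18], the reduction is not computationally efficient. For $(\epsilon_0,\delta_0)$-edge-private inputs, $\delta_0$ must be much smaller than $\delta$. Our improved graphon bound uses $\delta>0$, so it does not answer the question of [BCSZ18] about pure privacy.

## 2 Notation and Preliminaries

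**Privacy.** Let $\mathcal G_n$ be the set of graphs on $[n]$. Two graphs are *edge neighbors* if they differ in one edge, and *node neighbors* if they differ only in edges at one vertex. An algorithm is $(\epsilon,\delta)$-edge-DP, respectively node-DP, if
$$\mathbb P(\mathcal A(G)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(G')\in E)+\delta$$
for all such neighbors and all events $E$. We omit $\delta$ when it is zero. Outputs lie in a finite set $\Omega$. For $f\ge0$ on $\Omega$, put $f(E)=\sum_{\omega\in E}f(\omega)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Standard Tools.** Suppose a loss $L(\omega)$ changes by at most $s$ between edge neighbors. The exponential mechanism [MT07] samples $\omega$ with weight $\exp(-\epsilon_0L(\omega)/2s)$. It is $\epsilon_0$-edge-DP, and
$$\mathbb E L\le\min L+2s\log|\Omega|/\epsilon_0.\tag{2.1}$$

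Let $Y$ have mean $\mu$ and be either hypergeometric or a sum of independent $[0,1]$-valued variables. The Chernoff bound [Hoe63] states that
$$\mathbb P(|Y-\mu|\ge y\mu)\le 2e^{-\mu\psi(y)/3},\qquad \psi(y)=\min(y,y^2).\tag{2.2}$$

**Distance between Graphons.** As in [BCSZ18], $\delta_2(W,W')=\inf_\varphi\|W^\varphi-W'\|_2$, where $\varphi$ ranges over measure-preserving bijections of $[0,1]$.

## 3 From Edge Privacy to Node Privacy

**Model.** A symmetric matrix $P\in[0,1]^{n\times n}$ defines a random graph with independent edges. Its diagonal plays no part in the sampling.

**Definition 3.1.** The matrix $P$ is $(d,R,m)$-*crowded* if its row sums are at most $d$, and $[n]$ has a partition into classes of size at least $\min(m,n)$ such that $\sum_l|P_{il}-P_{jl}|\le R$ for $i,j$ in the same class.

A kernel $Q$ is $(d,R,m)$-*crowded* if $n\int Q(x,z)\,dz\le d$ for all $x$, and $[0,1]$ has a partition into cells of measure at least $\min(m/n,1)$ such that $n\int|Q(x,z)-Q(y,z)|\,dz\le R$ for $x,y$ in the same cell.

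Throughout, we write
$$\Gamma=\sqrt{d\log n}+\log n+R .$$
Here are the main examples.

- Erdős–Rényi models have $R=0$ for every $m$. So do block models whose blocks have measure at least $m/n$.
- Let $Q=\rho W$ and $d=\rho n$, where $W\le1$ is Hölder with exponent $\alpha\ge1/2$ and bounded constant. Intervals give $R=O(d(m/n)^\alpha)=O(\sqrt{dm})$ for $m\le n$.
- For the geometric graph of radius $r$ on the two-dimensional torus, we have $d=\pi r^2n$. Squares give $R=O(nr\sqrt{m/n})=O(\sqrt{dm})$.
- Every model with expected degrees at most $d$ has $R\le2d$ for every $m$.

In the first three cases, $\Gamma=O(\sqrt{d\log n})$ when $m=O(\log n)$ and $d\ge\log n$.

### 3.1 Main Algorithm

**Notation for Algorithm 1.** Let $\mathcal A$ take inputs in $\mathcal G_{n_0}$, where $2\le n_0<n$. Let $\zeta=1-n_0/n$ be the fraction of vertices discarded. Write $p_H(\omega)=\mathbb P(\mathcal A(H)=\omega)$. For an injection $I:[n_0]\to[n]$, the graph $G[I]\in\mathcal G_{n_0}$ joins $i,j$ when $G$ joins $I(i),I(j)$. Set
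$$\eta=\epsilon/11,\qquad \kappa=\lceil2\eta^{-1}\log(2/\delta)\rceil,\qquad K=4\kappa .\tag{3.1}$$
For $S\subseteq[n]$ with $|S|\le K$, define
$$q_S(\omega)=\mathbb E_I\,p_{G[I]}(\omega),\qquad I\text{ a uniform injection into }[n]\setminus S.\tag{3.2}$$
Thus $q_\varnothing$ is the output law of $\mathcal A$ on a randomly chosen and randomly ordered subgraph of $G$.

> **Algorithm 1: The Reduction $\mathcal B$**
>
> **Input:** $G\in\mathcal G_n$, the parameters $\epsilon,\delta$, the algorithm $\mathcal A$, and a default output $\omega_0$.
>
> 1. For $0\le j\le K$, compute
> $$h_j(\omega)=\max_{|S|\le j}\ \min_{T\supseteq S,\ |T|\le K}e^{\eta|T|}q_T(\omega).$$
> 2. Let $t$ be the least integer in $[0,\kappa-1]$ with $h_t(\Omega)\ge\frac12$ and $h_{K-t}(\Omega)\le2e^{2\eta K}$. If there is none, let $t=\kappa$.
> 3. If $t=\kappa$ or $t+\mathrm{Lap}(1/\eta)>\kappa/2$, return $\omega_0$.
> 4. Otherwise return $\omega$ with probability proportional to
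> $$F(\omega)=\max_{0\le j\le3\kappa}e^{-5\eta j}h_j(\omega).$$

**Main Result.**

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\epsilon\zeta n\ge C\log(n/\delta)$.*

*(a) For every $\mathcal A$, the algorithm $\mathcal B$ is $(\epsilon,\delta)$-node-DP on all of $\mathcal G_n$.*

*(b) Let $G$ be drawn from a $(d,R,m)$-crowded matrix or kernel. Let $\mathcal A$ be $(\epsilon_0,\delta_0)$-edge-DP, where*
$$m\ge\frac{C\log(n/\delta)}{\zeta\epsilon^2},\qquad 0<\epsilon_0\le\frac{\epsilon}{C\Gamma},\qquad \delta_0\le\epsilon_0\,n^{-C\log(2/\delta)/\epsilon}.\tag{3.3}$$
*Then, comparing the two laws conditionally on $G$,*
$$\mathbb E_G\,\mathrm{TV}\big(\mathcal B(G),q_\varnothing\big)\le\delta+n^{-5}.$$
*In particular, for a kernel $Q$, the laws of $\mathcal B(G_n(Q))$ and $\mathcal A(G_{n_0}(Q))$ are within $\delta+n^{-5}$ in total variation.*

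Every statistical guarantee of $\mathcal A$ therefore passes to $\mathcal B$, including bounded risks, coverage, and the level and power of tests.

**Corollary 3.3 (Pure privacy).** *If $\delta_0=0$ and $\log(n/\delta)$ is replaced by $\log(n|\Omega|)$ in the hypotheses, there is an $\epsilon$-node-DP algorithm satisfying (b) with error $3n^{-5}$.*

### 3.2 Lower Bounds

Let $n$ be even. Define $\Gamma^*(d,R,m)$ as the infimum of the numbers $\gamma$ with the following property. For every $(\epsilon/\gamma)$-edge-DP algorithm $\mathcal A$ on $\mathcal G_{n/2}$, some $(\epsilon,n^{-4})$-node-DP algorithm $\mathcal B$ on $\mathcal G_n$ satisfies
$$\mathrm{TV}\big(\mathcal B(G_n(Q)),\mathcal A(G_{n/2}(Q))\big)\le1/10$$
for all $(d,R,m)$-crowded kernels $Q$. This asks for much less than Theorem 3.2 provides.

**Theorem 3.4.** *Let $n$ be large, $n^{-1/10}\le\epsilon\le c$, $C\log n\le d\le n$ and $0\le R\le d$.*

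*(a) If $C\epsilon^{-2}\log n\le m\le n^{1/4}$, then $c(\sqrt d+R)\le\Gamma^*(d,R,m)\le C(\sqrt{d\log n}+R)$.*

*(b) If $m\le c\epsilon^{-2}$, then $cd\le\Gamma^*(d,R,m)\le Cd$.*

## 4 Private Estimation and Synthetic Networks

In this section $\epsilon\le1$, and $\rho$ is a known upper bound on the edge probabilities. The first consequence is the Erdős–Rényi theorem of [BCSZ18].

**Corollary 4.1.** *If $\epsilon n\ge C\log n$, an $\epsilon$-node-DP algorithm estimates $p\le\rho$ from $G(n,p)$ with mean squared error*
$$O\Big(\frac\rho{n^2}+\max\Big\{\rho,\frac{\log n}n\Big\}\frac{\log n}{n^3\epsilon^2}\Big).$$

**Corollary 4.2 (Block models).** *Let $d=\rho n\ge\log n$ and $k\le c\epsilon^2n/\log n$. There is an $(\epsilon,n^{-4})$-node-DP estimator $\hat W$ such that, for every $k$-block graphon $W\le1$ with blocks of measure at least $1/(4k)$,*
$$\mathbb E_{G\sim G_n(\rho W)}\,\delta_2(\hat W,W)^2=O\Big(\sqrt{\frac kn}+\frac{\log k}d+\frac{k^2\log n}{n\epsilon}\sqrt{\frac{\log n}{d}}\Big).$$

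The last term is small for $k$ up to about $(\epsilon n)^{1/2}d^{1/4}$. Lemma 9.2 shows that this threshold is sharp up to logarithms.

For weighted graphs $G,H$ on the same vertices, let $\mathrm{cut}(G,H)$ be the maximum of $|e_G(S,S')-e_H(S,S')|$ over disjoint $S,S'$. Here $e_G(S,S')$ is the total weight between $S$ and $S'$.

**Corollary 4.3 (Synthetic networks).** *Let $\log n\le d\le n$, $\epsilon\zeta n\ge C\log n$ and $m\ge C\log n/(\zeta\epsilon^2)$. There is an $(\epsilon,n^{-4})$-node-DP algorithm that outputs a weighted graph $\hat G$ on $[n]$ such that, under every $(d,R,m)$-crowded model,*
$$\mathbb E\min_\sigma\mathrm{cut}(G,\hat G^\sigma)\le Cnd\Big(\zeta+\Big(\frac{\Gamma\log n}{\epsilon d}\Big)^{1/3}\Big).$$
*The minimum is over relabelings of the vertices.*

This guarantee concerns the observed graph itself. With a loss of $d$ in place of $\Gamma$, it would be vacuous.

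## 5 A Local Extension Technique

**The Model.** Keep the parameters (3.1). Suppose that for each graph $G$ and each set $S$ with $|S|\le K$, we are given a distribution $q_S$ on $\Omega$ that depends only on $S$ and $G-S$. It need not have the form (3.2). Define two envelopes and their gap by
$$u(\omega)=\max_{|S|\le K}e^{-\eta|S|}q_S(\omega),\qquad \ell(\omega)=\min_{|S|\le K}e^{\eta|S|}q_S(\omega),\qquad \Delta(G)=u(\Omega)-\ell(\Omega).$$
Always $\ell\le q_\varnothing\le u$. The gap is zero exactly when deleting any such $S$ changes each probability by a factor of at most $e^{\eta|S|}$.

**Proposition 5.1.** *For any such family, Algorithm 1 is $(\epsilon,\delta)$-node-DP, and every $G$ satisfies*
$$\mathrm{TV}(\mathcal B(G),q_\varnothing)\le2\Delta(G)+\delta.$$

## 6 Proof of Theorem 3.2

The assumption on $\epsilon\zeta n$ gives $K\le\zeta n$, so (3.2) is well defined. Part (a) follows from Proposition 5.1.

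For part (b) we must bound $\mathbb E\Delta(G)$. Deleting vertices changes how many members of each class are sampled, and it changes which members are sampled. Lemma 6.2 handles the first effect. Lemmas 6.1 and 6.3 handle the second.

**Auxiliary Lemma.**

**Lemma 6.1.** *Let $(p_x)_{x\in\{0,1\}^N}$ be the output laws of an algorithm that is $(\epsilon_0,\delta_0)$-DP under changes of one bit. Let $X,X'$ be independent vectors of independent bits, with mean vectors $a,a'$. Suppose $\|a\|_1,\|a'\|_1\le D$ and $\|a-a'\|_1\le B$. If $\gamma\ge0$ and $1\le\lambda\le1/(24\epsilon_0)$, then*
$$\mathbb E\sum_\omega\big(p_X(\omega)-e^\gamma p_{X'}(\omega)\big)_+\le e^{-\lambda\gamma+3\lambda\epsilon_0B+162\lambda^2\epsilon_0^2D}+\frac{8e^\gamma N\delta_0}{\epsilon_0}.$$

*Proof.* For a prefix $y$, let $p_y$ be the average of $p_x$ over completions of $y$, with the remaining bits drawn as in $X$. Write $p_*$ for the empty prefix. If $p_*(\omega)=0$ then $p_X(\omega)=0$ almost surely, so we ignore such $\omega$.

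Call $(y,\omega)$ *bad* if one of $p_{y0}(\omega),p_{y1}(\omega)$ exceeds $e^{2\epsilon_0}$ times the other. For $E=\{p_{y1}>e^{2\epsilon_0}p_{y0}\}$, privacy gives
$$p_{y1}(E)\le e^{\epsilon_0}p_{y0}(E)+\delta_0\le e^{-\epsilon_0}p_{y1}(E)+\delta_0 .$$
Hence $p_y(E)\le p_{y1}(E)\le2\delta_0/\epsilon_0$. By symmetry, the outputs that are bad for $y$ have $p_y$-mass at most $4\delta_0/\epsilon_0$.

Say that $(x,\omega)$ is *stopped* if some proper prefix of $x$ is bad for $\omega$. In that case let $\tilde p_x(\omega)=p_y(\omega)$ for the shortest such prefix $y$. Otherwise let $\tilde p_x(\omega)=p_x(\omega)$. For every $x$,
$$\sum_\omega\tilde p_x(\omega)\mathbf 1\{(x,\omega)\text{ stopped}\}\le4N\delta_0/\epsilon_0 .$$
Conditioning on the stopping prefix shows that $\mathbb E\sum_\omega p_X(\omega)\mathbf 1\{(X,\omega)\text{ stopped}\}$ obeys the same bound. At each $\omega$,
$$(p_X-e^\gamma p_{X'})_+\le(\tilde p_X-e^\gamma\tilde p_{X'})_++p_X\mathbf 1\{(X,\omega)\text{ stopped}\}+e^\gamma\tilde p_{X'}\mathbf 1\{(X',\omega)\text{ stopped}\}.$$
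The last two terms contribute at most $8e^\gamma N\delta_0/\epsilon_0$ in total.

For the first term, fix $\omega$ and write
$$\tilde p_x=p_*\prod_{j=1}^N\big(1+\xi_j(x_j-a_j)\big).$$
Here $\xi_j=(p_{y1}-p_{y0})/p_y$ with $y=x_{<j}$ before stopping, and $\xi_j=0$ afterwards. Thus $\xi_j$ depends only on $x_{<j}$, and $|\xi_j|\le e^{2\epsilon_0}-1\le3\epsilon_0$.

Taylor's theorem gives $(1+z)^r\le1+rz+3r^2z^2$ when $|r|\ge1$ and $|rz|\le1/4$. Apply it one coordinate at a time, using $\mathbb E(X_j-a_j)^2\le a_j$ and $\mathbb E(X_j'-a_j)^2\le a_j+a_j'$. This yields
$$\mathbb E(\tilde p_X/p_*)^{1+\lambda}\le e^{108\lambda^2\epsilon_0^2D},\qquad \mathbb E(\tilde p_{X'}/p_*)^{-\lambda}\le e^{3\lambda\epsilon_0B+54\lambda^2\epsilon_0^2D}.$$
Finally, $(v-e^\gamma w)_+\le e^{-\lambda\gamma}v^{1+\lambda}w^{-\lambda}$ for $v,w>0$. Use the independence of $X$ and $X'$, and sum over $\omega$. ∎

**Definitions and Notation.** Until the end of Lemma 6.3, fix a crowded *matrix* $P$ with classes $V_a$ of sizes $n_a$, and assume (3.3). All sets $S$ have size at most $K$.

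The *profile* of an injection $I$ is the vector $\chi$ with $\chi_a=|\mathrm{im}(I)\cap V_a|$. Let $\pi_S$ be the law of the profile of a uniform injection into $[n]\setminus S$. When $\pi_S(\chi)>0$, let $q_S^\chi$ be the average (3.2) conditioned on the profile $\chi$. Then
$$q_S=\sum_\chi\pi_S(\chi)\,q_S^\chi .\tag{6.1}$$
Put $\overline\pi=\max_Se^{-\eta|S|/2}\pi_S$ and $\underline\pi=\min_Se^{\eta|S|/2}\pi_S$.

**Main Lemmata.**

**Lemma 6.2.** *We have $\sum_\chi\overline\pi(\chi)\le1+n^{-11}$ and $\sum_\chi\underline\pi(\chi)\ge1-n^{-11}$.*

*Proof.* With one class there is only one profile, and both sums equal 1. Otherwise $n_a\ge m$ for every $a$. Put $\alpha=\eta/6$. By (3.3), $K\le\alpha\zeta m/6$. Define
$$w_a=n_a-\chi_a,\qquad x=x(\chi)=\max_a\Big|\frac{w_a}{\zeta n_a}-1\Big|.$$

Let $s=|S|<K$ and $s_a=|S\cap V_a|$. Since $\pi_S(\chi)=\prod_a\binom{n_a-s_a}{\chi_a}\big/\binom{n-s}{n_0}$, for $v\in V_a\setminus S$ and $\pi_S(\chi)>0$ we have
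$$\frac{\pi_{S\cup\{v\}}(\chi)}{\pi_S(\chi)}=\frac{(w_a-s_a)/(n_a-s_a)}{(\zeta n-s)/(n-s)}.$$
The numerator lies in $[\zeta(1-x-\alpha),\zeta(1+x)]$, and the denominator lies in $[\zeta(1-\alpha),\zeta]$.

If $x\le\alpha$, the ratio is therefore between $e^{-\eta/2}$ and $e^{\eta/2}$. So $\overline\pi(\chi)=\underline\pi(\chi)=\pi_\varnothing(\chi)$. For any $x$ the ratio is at most $e^{x+\eta/2}$, so $\overline\pi(\chi)\le e^{xK}\pi_\varnothing(\chi)$. Both claims will follow from
$$\mathbb E_{\pi_\varnothing}\big[e^{xK};\,x>\alpha\big]\le n^{-11}.$$

Under $\pi_\varnothing$, each $w_a$ is hypergeometric with mean $\zeta n_a$. Let $Y=\exp(\zeta m\psi(x)/6)$. By (2.2) and a union bound, $\mathbb P(Y>y)\le2n/y^2$ for $y\ge1$. When $x>\alpha$ we have $\psi(x)\ge\alpha x$, and hence $e^{xK}\le Y$. Integrating the tail gives
$$\mathbb E[Y;\,x>\alpha]\le4n\,e^{-\zeta m\alpha^2/6}\le n^{-11},$$
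by (3.3). ∎

**Lemma 6.3.** *Let $s=|S|\ge1$ and $\pi_S(\chi)>0$. Then*
$$\mathbb E_G\sum_\omega\big(q_\varnothing^\chi(\omega)-e^{\eta s/2}q_S^\chi(\omega)\big)_+\le2n^{-12s},$$
*and the same holds with $\varnothing$ and $S$ exchanged.*

*Proof.* Draw $I$ uniformly among injections into $[n]$ with profile $\chi$, and let $J=I^{-1}(S)$. Form $I'$ by replacing each $I(i)$, $i\in J$, with a uniform vertex of the same class outside $S\cup\mathrm{im}(I)$, without repetition. There are enough such vertices because $\pi_S(\chi)>0$.

The law of $I'$ is invariant under permutations of positions and under class-preserving permutations of $[n]\setminus S$. Hence $I'$ is uniform among injections into $[n]\setminus S$ with profile $\chi$. By convexity, it suffices to prove the bounds for $p_{G[I]}$ and $p_{G[I']}$ with $(I,I')$ fixed.

The graphs $G[I]$ and $G[I']$ agree on pairs of positions that avoid $J$. Condition on these common edges. Let $X$ and $X'$ list the remaining edge indicators of the two graphs. Each indicator in $X$ belongs to a vertex pair that meets $S$, and none in $X'$ does. So $X$ and $X'$ are independent, and both are independent of the common edges.

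Their mean vectors $a,a'$ have $\ell_1$ norm at most $sd$. Also,
$$|P_{I(i)I(j)}-P_{I'(i)I'(j)}|\le|P_{I(i)I(j)}-P_{I'(i)I(j)}|+|P_{I'(i)I(j)}-P_{I'(i)I'(j)}|.$$
Summed over ordered pairs $(i,j)$, each term on the right gives at most $sR$. Thus $\|a-a'\|_1\le sR$.

Apply Lemma 6.1 with $\gamma=\eta s/2$, $D=sd$, $B=sR$ and $\lambda=26\eta^{-1}\log n$. The condition $\epsilon_0\le\epsilon/(C\Gamma)$ gives
$$\lambda\epsilon_0\le1/24,\qquad 3\lambda\epsilon_0R+162\lambda^2\epsilon_0^2d\le\log n .$$
Since $\lambda\gamma=13s\log n$, the first term of that lemma is at most $n^{-12s}$. Since $N\le n^2$, $\gamma\le K$ and $\delta_0\le\epsilon_0n^{-20K}$, so is the second. The hypotheses of Lemma 6.1 are symmetric in $X$ and $X'$, which gives the exchanged bound. ∎

*Proof of Theorem 3.2(b).* First take a crowded matrix. For each profile $\chi$, define
$$u^\chi=\max_Se^{-\eta|S|/2}q_S^\chi,\qquad \ell^\chi=\min_Se^{\eta|S|/2}q_S^\chi,$$
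where $S$ ranges over sets with $\pi_S(\chi)>0$. Pointwise,
$$u^\chi\le q_\varnothing^\chi+\sum_{S\ne\varnothing}\big(q_S^\chi-e^{\eta|S|/2}q_\varnothing^\chi\big)_+,\qquad \ell^\chi\ge q_\varnothing^\chi-\sum_{S\ne\varnothing}\big(q_\varnothing^\chi-e^{\eta|S|/2}q_S^\chi\big)_+ .$$
There are at most $n^s$ sets of size $s$. By Lemma 6.3, $\mathbb Eu^\chi(\Omega)\le1+4n^{-11}$ and $\mathbb E\ell^\chi(\Omega)\ge1-4n^{-11}$.

By (6.1), $u\le\sum_\chi\overline\pi(\chi)u^\chi$ and $\ell\ge\sum_\chi\underline\pi(\chi)\ell^\chi$. Lemma 6.2 now gives
$$\mathbb E\Delta(G)\le(1+n^{-11})(1+4n^{-11})-(1-n^{-11})(1-4n^{-11})=10n^{-11}.$$
Proposition 5.1 bounds the expected total variation by $\delta+n^{-6}$.

For a crowded kernel, condition on the labels and set $P_{ij}=Q(x_i,x_j)$. Apply (2.2) to the cell counts, to each row sum given $x_i$, and to each row distance given $x_i,x_j$. With probability at least $1-n^{-6}$, the matrix $P$ is $(2d+C\log n,\,2R+C\log n,\,m/2)$-crowded. This changes $\Gamma$ and $m$ by constant factors, so the matrix case applies.

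The last assertion holds because $G[I]\sim G_{n_0}(Q)$. ∎

*Proof of Corollary 3.3.* Take $\delta=\epsilon n^{-5}/|\Omega|$. As $\epsilon\ge1/n$, we have $\log(n/\delta)=O(\log(n|\Omega|))$. Output a uniform element of $\Omega$ with probability $n^{-5}$, and run $\mathcal B$ otherwise. The uniform part absorbs the additive error at each output, because $\delta\le(e^\epsilon-1)n^{-5}/|\Omega|$. ∎

## 7 Proof of Proposition 5.1

**Privacy.** Let $G,G'$ differ only at the vertex $v$, and use primes for quantities computed from $G'$. For $j<K$,
$$h_j\le h_{j+1}\qquad\text{and}\qquad h_j\le h'_{j+1}.\tag{7.1}$$
The first inequality is immediate. For the second, replace $S$ by $S\cup\{v\}$. This can only increase the inner minimum, and the new minimum is the same for $G$ and $G'$.

By (7.1) and its mirror image, $h'_{t+1}(\Omega)\ge h_t(\Omega)$ and $h'_{K-t-1}(\Omega)\le h_{K-t}(\Omega)$. So $t'\le t+1$, and by symmetry $|t-t'|\le1$.

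Suppose first that $\max(t,t')=\kappa$. One run returns $\omega_0$ surely. The other passes Step 3 with probability at most $\frac12e^{-\eta(\kappa/2-1)}\le\delta$. The two output laws are then within $\delta$ in total variation.

Now suppose $t,t'<\kappa$, and put $Z=F(\Omega)$. Step 2 gives
$$Z\ge\tfrac12e^{-5\eta\kappa},\qquad h_{3\kappa}(\Omega)\le h_{K-t}(\Omega)\le2e^{8\eta\kappa}.$$
Hence $e^{-15\eta\kappa}h_{3\kappa}(\Omega)\le bZ$, where $b=4e^{-2\eta\kappa}\le\delta/4$.

By (7.1), each term with $j<3\kappa$ in the definition of $F$ is at most $e^{5\eta}F'$. So for every event $E$,
$$F(E)\le e^{5\eta}F'(E)+bZ.$$
Exchanging the graphs and taking $E=\Omega$ gives $(1-b)Z'\le e^{5\eta}Z$. Therefore
$$\frac{F(E)}Z-2b\le(1-b)\Big(\frac{F(E)}Z-b\Big)\le e^{10\eta}\frac{F'(E)}{Z'}.$$
Each outcome of Step 3 changes in probability by a factor of at most $e^\eta$. Together these facts give $(11\eta,2b)$-privacy for the pair $G,G'$.

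**Accuracy.** We may assume $\Delta=\Delta(G)\le1/2$. We have $h_0=\ell$, and taking $T=S$ shows that $h_j\le e^{2\eta j}u$. Since $\ell(\Omega)\ge1-\Delta$ and $u(\Omega)\le1+\Delta$, it follows that $t=0$. So Step 3 passes with probability at least $1-\delta$.

The same two facts about $h_j$ give $\ell\le F\le u$. Thus $\|F-q_\varnothing\|_1\le\Delta$ and $|Z-1|\le\Delta$, and so $\mathrm{TV}(F/Z,q_\varnothing)\le\Delta$. ∎

## 8 Proofs for Section 4

*Proof of Corollary 4.1.* Let $n_0=\lfloor n/2\rfloor$. Let $\mathcal A$ add $\mathrm{Lap}(1/\epsilon_0)$ to the edge count, round to the nearest element of $\{0,\dots,\binom{n_0}2\}$, and divide by $\binom{n_0}2$. Its mean squared error is $O(\rho/n^2+1/(n^4\epsilon_0^2))$. Apply Corollary 3.3 with one class, $d=\rho n$, $R=0$ and $\epsilon_0=\epsilon/(C\Gamma)$. ∎

The next lemma concerns the private least squares estimator of [BCS15], with noise calibrated to one edge.

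**Lemma 8.1.** *Let $n_0=\lfloor n/2\rfloor$, $d=\rho n$, $\epsilon_0\le1$ and $g\in\mathbb N$. There is an $\epsilon_0$-edge-DP estimator with finitely many outputs such that, for every $k$-block graphon $W\le1$, on input $G_{n_0}(\rho W)$,*
$$\mathbb E\,\delta_2(\hat W,W)^2\le C\Big(\sqrt{\frac kn}+\frac{\log k}d+\frac1{g^2}+\frac{k^2\log(g+1)+k\log n}{\epsilon_0nd}\Big).$$

*Proof.* An output is a symmetric matrix $B\in\{0,\frac1g,\dots,1\}^{k\times k}$ together with $k$ block sizes that sum to $n_0$. It defines a step graphon, and $\log|\Omega|\le k^2\log(g+1)+k\log n$.

Let $A$ be the adjacency matrix. Take norms and inner products over pairs $i<j$. The loss of an output is the minimum of $\|M\|^2-2\langle A,M\rangle$ over the matrices $M_{ij}=\rho B_{z(i)z(j)}$, where the labeling $z$ has the given block sizes. One edge changes this loss by at most $2\rho$. Run the exponential mechanism, and let $\hat M$ attain the minimum for the chosen output.

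Condition on the labels, with probability matrix $P$. Up to a term that does not depend on $M$, the objective equals $\|M-P\|^2-X_M$, where $X_M=2\langle A-P,M-P\rangle$.

For $|y|\le1$ we have $\mathbb Ee^{y(A_{ij}-P_{ij})}\le e^{\rho y^2}$. Therefore $\mathbb E\exp\big((X_M-\frac12\|M-P\|^2)/(8\rho)\big)\le1$ for each $M$. Summing over all candidates and using Jensen's inequality gives
$$\mathbb E\max_M\big(X_M-\tfrac12\|M-P\|^2\big)\le8\rho\big(n\log k+k^2\log(g+1)\big).$$
Now use (2.1) to compare $\hat M$ with the rounding $M^*$ of $P$, for which $\mathbb EX_{M^*}=0$. We obtain
$$\tfrac12\mathbb E\|\hat M-P\|^2\le\frac{n^2\rho^2}{g^2}+\frac{4\rho\log|\Omega|}{\epsilon_0}+8\rho\big(n\log k+k^2\log(g+1)\big).$$

Let $W'$ be $W$ with its block measures replaced by their empirical frequencies. Then
$$\delta_2(\hat W,W')^2\le\frac{2\|\hat M-P\|^2}{(n_0\rho)^2}+\frac1{n_0}.$$
Also $\delta_2(W',W)^2$ is at most the $\ell_1$ error of the frequencies, whose mean is at most $\sqrt{k/n_0}$. The triangle inequality completes the proof. ∎

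*Proof of Corollary 4.2.* The kernel $\rho W$ is $(d,0,n/(4k))$-crowded. Apply Theorem 3.2 to Lemma 8.1, with $g=n$ and $\epsilon_0=c\epsilon/\sqrt{d\log n}$. The loss $\delta_2^2$ is at most 1, so the reduction adds only $O(n^{-4})$. ∎

*Proof of Corollary 4.3.* We may assume $\Gamma\log n\le\epsilon d$, since otherwise the empty graph suffices. By (2.2), with probability at least $1-n^{-5}$ all degrees are at most $C'd$ for an absolute constant $C'$. Put $\bar e=C'nd$ and $\epsilon_0=\epsilon/(C\Gamma)$.

Following [BLR08], let $\Omega$ consist of the sums of at most $T$ edges on $[n_0]$, each of weight $\bar e/T$. Then $|\Omega|\le n^{2T}$.

Let $H$ have at most $\bar e$ edges. Make $T$ independent draws, each returning any given edge of $H$ with probability $1/\bar e$, and nothing otherwise. By Hoeffding's inequality and a union bound over at most $3^n$ cuts, some $\omega\in\Omega$ has $\mathrm{cut}(H,\omega)\le\bar e\sqrt{n/T}$.

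By (2.1), the exponential mechanism for the loss $\mathrm{cut}(H,\cdot)$ has expected error at most $\bar e\sqrt{n/T}+4T\log n/\epsilon_0$. For $T=\lceil n(\epsilon_0d/\log n)^{2/3}\rceil$, this is $O\big(nd(\log n/(\epsilon_0d))^{1/3}\big)$.

Apply Theorem 3.2 and pad the output with isolated vertices. The discarded vertices carry at most $C'\zeta nd$ edges. The final loss is a function of $G$ and the output that is bounded by $O(n^2)$, so the exceptional probabilities are negligible. ∎

## 9 Proof of Theorem 3.4

Throughout this section, $\delta=n^{-4}$ and $n$ is large.

**Main Lemmata.** The first lemma adapts the two-block argument of [BCSZ18] to a small block.

**Lemma 9.1.** *Let $1\le D\le n$, $n^{-1/10}\le\epsilon\le c$ and $t=1/(6000\epsilon)$. There are two kernels, each both $(D,0,t^2)$-crowded and $(D,D,n)$-crowded, with the following properties.*

*(i) The output laws of any $(\epsilon,\delta)$-node-DP algorithm on their $n$-vertex graphs are within $0.1$ in total variation.*

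*(ii) The output laws of some $(6000\epsilon/D)$-edge-DP test on their $n/2$-vertex graphs are at least $0.8$ apart.*

*Proof.* We have $200\le t\le\sqrt n/2$. Define
$$Q_\mu(x,y)=\frac D{2n}\big(\mathbf 1\{x\le\mu\}+\mathbf 1\{y\le\mu\}\big),\qquad \mu_0=\frac{t^2}n,\quad \mu_1=\frac{t^2+200t}n .$$
Since $\mu_1\le2t^2/n\le1/2$, both $Q_{\mu_0}$ and $Q_{\mu_1}$ are crowded as claimed.

Couple the two $n$-vertex graphs using the same labels, so that they differ only at vertices with labels in $(\mu_0,\mu_1]$. There are $200t$ such vertices on average. Rewiring one vertex changes a node-private output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. As $600t\epsilon=0.1$, this proves (i).

On $n/2$ vertices, let $Y$ count the labels below $\mu$. Given $Y$, the edge count has mean $aY$ and variance at most $aY$, where $a=D(n/2-1)/(2n)\in[D/8,D/4]$. So the two mean edge counts differ by $100at\ge12Dt$, and each variance is at most $(a+a^2)t^2\le D^2t^2$.

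Add $\mathrm{Lap}(Dt)$ noise and threshold at the midpoint of the means. By Chebyshev's inequality, each error probability is at most $3/36<0.1$. This proves (ii). ∎

The second lemma bounds Fisher information in the manner of the score attack [CWZ23], and converts this to mutual information as in [ALPC19]. Its treatment of $\delta_2$ follows [KTV17, MS18].

**Lemma 9.2.** *There is an absolute constant $C_1$ such that the following holds. Let $\epsilon\le1$ and $d=\rho n\le n$. Let $k$ be even, with $C_1\le k\le n^{3/4}$ and $k^4\ge C_1\epsilon^2n^2d$. For every $(\epsilon,\delta)$-node-DP estimator $\hat W$ with finitely many outputs, some graphon $W\le1$ with $k$ equal blocks satisfies*
$$\mathbb P_{G\sim G_n(\rho W)}\big(\delta_2(\hat W,W)\le10^{-4}\big)\le1/2 .$$

*Proof.* Put $h=k/2$ and $c_0=10^{-4}$. Draw $\Theta$ uniformly from $[\frac14,\frac34]^{h\times h}$, and let $W_\Theta$ have block matrix
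$$B_\Theta=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}.$$

*Step 1: balls have small prior mass.* Suppose $W_\Theta$ and $W_{\Theta'}$ lie in the same $\delta_2$-ball of radius $c_0$. For any measure-preserving bijection $\varphi$,
$$\|W_\Theta^\varphi-W_{\Theta'}\|_2^2=k^{-2}\sum_{a,a',b,b'}D_{aa'}D_{bb'}\big(B_\Theta(a,b)-B_{\Theta'}(a',b')\big)^2$$
for some doubly stochastic matrix $D$. Let the two copies of $D$ vary separately. The expression is then bilinear, so by Birkhoff's theorem its minimum is attained at two permutation matrices.

Thus, for fixed $\Theta'$, the matrix $\Theta$ lies in one of $(k!)^2\le e^{4h^2}$ Euclidean balls of radius $4c_0h$ in $\mathbb R^{h^2}$. Each has volume at most $(17c_0)^{h^2}$. The prior mass of the $\delta_2$-ball is therefore at most $(34e^4c_0)^{h^2}\le e^{-h^2}$.

*Step 2: the output carries little information.* With probability $1-o(1)$, every block has at most $2n/k$ vertices. Condition on such an assignment of vertices to blocks. It is independent of $\Theta$.

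Let $r_G(\omega)$ be the output probabilities of the estimator, and let $f_\omega(\Theta)=\mathbb E_G\,r_G(\omega)$. Each $f_\omega$ is either positive throughout the cube or identically zero. We ignore the latter outputs.

The gradient of $f_\omega$ with respect to row $a$ of $\Theta$ is $\sum_{v\in\text{block }a}\mathbb E[\xi_vr_G(\omega)]$, where $\xi_v\in\mathbb R^h$ has coordinates
$$\xi_{v,b}=\sum_{w\in\text{block }h+b}\frac{A_{vw}-\rho\Theta_{ab}}{\Theta_{ab}(1-\rho\Theta_{ab})}.$$
These coordinates are independent and centered, with variance at most $\sigma^2=32d/k$. Moreover $\|\xi_v\|\le16n$, and $\xi_v$ is independent of $G-v$.

Fix $v$ and put $\bar r=\mathbb E[r_G\mid G-v]$. Clip $r_G$ to the interval $[e^{-\epsilon}\bar r,e^\epsilon\bar r]$. By privacy, this writes $r_G=\bar r+\alpha+\beta$ with
$$|\alpha|\le2\epsilon\bar r,\qquad |\beta|\le r_G+\bar r,\qquad \sum_\omega|\beta(\omega)|\le2\delta .$$
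We bound the three contributions in turn.

- By independence, $\mathbb E[\xi_v\bar r]=0$.
- For a unit vector $y$, we have $|\mathbb E[\langle y,\xi_v\rangle\alpha]|\le2\epsilon\,\mathbb E|\langle y,\xi_v\rangle|\,\mathbb E\bar r\le2\epsilon\sigma f_\omega$.
- Finally, $\|\mathbb E[\xi_v\beta]\|^2\le(16n)^2\cdot2f_\omega\,\mathbb E|\beta(\omega)|$.

Hence
$$\sum_\omega\frac{\|\mathbb E[\xi_vr_G(\omega)]\|^2}{f_\omega}\le C\Big(\frac{\epsilon^2d}k+\delta n^2\Big).$$
Applying Cauchy–Schwarz within each of the $h$ blocks gives
$$\sum_\omega\frac{\|\nabla f_\omega\|^2}{f_\omega}\le Ch\Big(\frac{2n}k\Big)^2\Big(\frac{\epsilon^2d}k+\delta n^2\Big)\le C\Big(\frac{\epsilon^2n^2d}{k^2}+1\Big).$$

The prior is a 1-Lipschitz image of a standard Gaussian measure. It therefore satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f)\le\frac12\mathbb E[\|\nabla f\|^2/f]$ of [Gro75]. The mutual information between $\Theta$ and the output is thus
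$$\mathcal I=\sum_\omega\mathrm{Ent}(f_\omega)\le C\big(\epsilon^2n^2d/k^2+1\big).$$

By Step 1 and Fano's inequality, the conditional probability of success is at most $(\mathcal I+\log2)/h^2$. This is at most $1/4$ when $C_1$ is large. Averaging over the assignment gives the lemma. ∎

*Proof of Theorem 3.4.* Both upper bounds follow from Theorem 3.2 with $\zeta=1/2$. For (b), use the partition with one cell and $R=2d$.

The lower bound in (b) is Lemma 9.1 with $D=d$. Indeed, a simulation with error $0.1$ on both kernels would force $0.8\le0.3$. For $R\ge1$, the same lemma with $D=R$ gives $\Gamma^*\ge cR$ for every $m$.

It remains to prove $\Gamma^*\ge c\sqrt d$ in (a), which also covers $R<1$. Let $k$ be the least even integer with $k^4\ge C_1\epsilon^2n^2d$. Since $n^{-1/10}\le\epsilon\le c$, we have $n^{2/5}\le k\le n^{3/4}$. In particular $m\le n/k$, so every kernel $(d/n)W$ with $W\le1$ and $k$ equal blocks is $(d,0,m)$-crowded.

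In Lemma 8.1, take $g$ to be a large constant, and then $\epsilon_0=C_2\epsilon/\sqrt d$ with $C_2$ a large constant. Because $k^2=O(\epsilon n\sqrt d)$ and $d\ge C\log n$, the mean squared error is at most $10^{-9}$. By Markov's inequality, this edge-private estimator is within $10^{-4}$ of $W$ with probability at least $0.9$.

A node-private simulation would achieve the same with probability at least $0.8$ for every such $W$. This contradicts Lemma 9.2. Hence $\Gamma^*\ge\sqrt d/C_2$. ∎
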